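# A Sharp Neighborhood Threshold for the Zhao–Li Path-Following Algorithm on $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Zhao and Li follows a regularized central path with weight vector $a>0$ inside a neighborhood of width $\beta$. For solvable, continuously differentiable $P_*$ complementarity problems, they proved that its path parameter $\theta_k$ tends to zero when $\beta$ is below the smallest weight. For larger $\beta$ they assumed bounded inverse Jacobians. We show that the true threshold is the *third* smallest weight. Below it, $\theta_k\to0$ for every continuously differentiable $P_*$-mapping. Above it, for every $\kappa>0$ and every setting of the other parameters, the algorithm stalls from a suitable starting point on a $P_*(\kappa)$ linear complementarity problem with a unique solution. We also bound the level of a stall: if $m\ge3$ weights are at most $\beta$, then $\lim\theta_k=O(\kappa^{2/(m-1)})$, with a constant depending on the weights. This order is attained as $\kappa\to0$ when three weights lie below $\beta$ and the others lie above it.

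**Key words.** Complementarity problems, $P_*$-mappings, regularized central path, wide neighborhoods, global convergence, counterexample.

## 1. Introduction

Given $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a pair $(x,y)\ge0$ with $y=f(x)$ and $x^Ty=0$. We call $f$ a $P_*(\kappa)$-mapping, where $\kappa\ge0$, if for all $x,x'\in R^n$ there are numbers $d_i\in[1,1+\kappa]$ such that

$$\sum_{i=1}^n d_i\,(x_i-x_i')(f_i(x)-f_i(x'))\ge0. \tag{1}$$

This is equivalent to the definition in [15]; many authors write $4\kappa$ for our $\kappa$. A $P_*$-mapping is one that is $P_*(\kappa)$ for some $\kappa$, and $\kappa=0$ gives the monotone mappings.

Fix $a\in R^n_{++}$, $b\in R^n$ and $p>0$. For $z=(x,y)$ put

$$\mathcal H(z,\theta)=\begin{pmatrix}Xy-\theta a\\ r(z,\theta)\end{pmatrix},\qquad r(z,\theta)=y-(1-\theta)(f(x)+\theta^px)-\theta b .$$

The positive zeros of $\mathcal H(\cdot,\theta)$, $0<\theta<1$, form the regularized central path of Zhao and Li [14]. Their algorithm [15] follows this path by damped Newton steps in the neighborhoods

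$$\mathcal N_\beta(\theta)=\{z\ge0:\ \|\mathcal H(z,\theta)\|_\infty\le\beta\theta\}.$$

Its global convergence rests on showing that the decreasing parameters $\theta_k$ have limit $\theta_\infty=0$.

For solvable, continuously differentiable $P_*$ problems, [15, Theorem 3.2] proves this when $\beta<\min_i a_i$. In that range the neighborhood keeps every ratio $x_iy_i/\theta$ away from zero. For larger $\beta$ the proof assumes that the inverse Jacobians of $\mathcal H$ are bounded along the iterates [15, Condition 3.1]. The larger values matter: the superlinear convergence theorem of [15] needs $\beta>1+\|a\|_\infty$, and the main experiments there use $a=e$ and $\beta\ge100$.

We determine when the extra assumption can be dropped. Let $a_{(3)}$ be the third smallest component of $a$, counted with multiplicity, and let $a_{(3)}=\infty$ if $n<3$. For continuously differentiable $P_*(\kappa)$-mappings we prove the following.

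* If $\beta<a_{(3)}$, then $\theta_\infty=0$ (Theorem 3.1).
* If $\beta>a_{(3)}$, then for every $\kappa>0$ there are a linear problem and a starting point with $\theta_\infty>0$. For $\kappa\le1$ the limit can be of order $\kappa$ (Theorem 4.1).
* If exactly $m\ge3$ weights are at most $\beta$, then $\theta_\infty\le C\kappa^{2/(m-1)}$, where $C$ depends only on these weights (Theorem 3.2). In particular, a stall requires $\kappa>0$.

Thus the restriction in [15] can be lifted from two of the weights but not from three. For $a=e$ and $n\ge3$, the bound $\beta<1$ cannot be replaced by any larger bound, however small $\kappa>0$ is.

Complexity analyses for $P_*$ problems generally control centrality by a neighborhood or a potential function; see [4, 6] and, recently, [8]. For linear programming, Kojima, Megiddo and Mizuno [5] obtained convergence from step rules that use only the distance to the boundary. Failures of interior methods are known for nonconvex constraints (Wächter and Biegler [13]; see also [1]), for programs with complementarity constraints [7], and for affine-scaling directions [9, 10].

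The closest precedent for our construction is the example of Mascarenhas [9], from which we take the idea of an orbit that repeats itself at smaller and smaller scales. In our example the steps are centering steps. They aim at complementarity products bounded away from zero, yet they drive three of these products to zero. The data are linear, and the matrix is a P-matrix that can be taken, up to scale, arbitrarily close to a positive semidefinite one. The same orbit stalls the ordinary feasible primal-dual method when its fraction to the boundary is close to one (Proposition 4.1).

Section 2 recalls the algorithm. Section 3 proves the convergence results, and Section 4 constructs the examples. Section 5 lists what remains open.

*Notation.* We write $X=\mathrm{diag}(x)$, $E$ for the identity matrix, $e$ for the vector of ones, and $e_i$ for the unit vectors. The componentwise product is $u\circ v$, and $[t]_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean. A P-matrix is a matrix with positive principal minors. Equivalently, $\max_i u_i(Mu)_i>0$ for all $u\ne0$. Schur complements of P-matrices are P-matrices, and a linear complementarity problem (LCP) with a P-matrix has exactly one solution [2].

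## 2. The path-following algorithm

For $z>0$ and a direction $\Delta$, let $t(z,\Delta)=\sup\{t\ge0: z+t\Delta\ge0\}$. We call $(z,\theta)$ *admissible* if $z>0$, $\theta\in(0,1)$ and $z\in\mathcal N_\beta(\theta)$.

**Algorithm 2.1** ([15]). Fix $\beta>0$ and $\alpha_1,\alpha_2,\sigma,\eta\in(0,1)$, and start from an admissible $(z^0,\theta_0)$. Iteration $k$ is as follows.

*Predictor.* Solve $\nabla_z\mathcal H(z^k,\theta_k)\hat\Delta=-\mathcal H(z^k,0)$, and put

$$\hat z=z^k+\min\{1,(1-\theta_k)t(z^k,\hat\Delta)\}\hat\Delta,\qquad \hat\theta=\|\mathcal H(\hat z,0)\|_\infty .$$

If $\hat\theta\le\eta\theta_k$ and $\hat z\in\mathcal N_\beta(\hat\theta)$, the iteration ends with $(z^{k+1},\theta_{k+1})=(\hat z,\hat\theta)$. Otherwise perform the next two steps.

*Corrector.* If $\mathcal H(z^k,\theta_k)=0$, put $z^{k+1}=z^k$. Otherwise solve $\nabla_z\mathcal H(z^k,\theta_k)\Delta^k=-\mathcal H(z^k,\theta_k)$. Let $\lambda_k$ be the first of the numbers $\alpha_1^j\min\{1,(1-\theta_k)t(z^k,\Delta^k)\}$, $j=0,1,\dots$, for which $z^{k+1}=z^k+\lambda_k\Delta^k$ satisfies

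$$\|\mathcal H(z^{k+1},\theta_k)\|_\infty\le(1-\sigma\lambda_k)\|\mathcal H(z^k,\theta_k)\|_\infty. \tag{2}$$

*Reduction.* Put $\theta_{k+1}=(1-\gamma_k)\theta_k$, where $\gamma_k$ is the largest $\gamma\in\{\alpha_2,\alpha_2^2,\dots\}$ with $z^{k+1}\in\mathcal N_\beta((1-\gamma)\theta_k)$.

The original algorithm stops when $\|\mathcal H(z^k,0)\|$ falls below a tolerance. We omit this test and study the infinite sequence. We use the following facts from Lemma 2.1, Proposition 2.2, Lemma 2.2 and Theorem 3.1 of [15].

**Theorem 2.1** ([15]). *Let $f$ be a continuously differentiable $P_*$-mapping.*

*(i) The matrix $\nabla_z\mathcal H(z,\theta)$ is nonsingular for $z>0$ and $\theta\in(0,1)$. The algorithm is well defined, its iterates are admissible, and $\theta_k$ decreases.*

*(ii) The sequence $\{z^k\}$ is bounded if the NCP is solvable and either $p\le1$ or its solution set is bounded.*

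With $G=(1-\theta)(\nabla f(x)+\theta^pE)$, the corrector direction $\Delta=(\Delta x,\Delta y)$ solves

$$Y\Delta x+X\Delta y=\theta a-Xy,\qquad \Delta y-G\Delta x=-r(z,\theta). \tag{3}$$

## 3. Global convergence in wide neighborhoods

In this section $f$ is a continuously differentiable $P_*(\kappa)$-mapping. We write

$$w_i=x_iy_i,\qquad J=\{i:a_i\le\beta\},\qquad m=|J|.$$

Admissibility gives

$$w_i^k\ge\theta_\infty(a_i-\beta)\quad\text{for } i\notin J. \tag{4}$$

The first lemma describes a stall. Its proof follows that of [15, Theorem 3.2].

**Lemma 3.1.** *Suppose that $\theta_\infty>0$. Then $\{z^k\}$ is bounded, every sufficiently late iteration takes a nonzero corrector step, $\lambda_k\to0$, and $\min_iw_i^k\to0$.*

*Proof.* By admissibility, $w^k$ is bounded and $y^k=(1-\theta_k)(f(x^k)+\theta_k^px^k)+O(1)$. Applying (1) to $x^k$ and $0$ gives

$$(1+\kappa)\,e^Tw^k\ge\sum_id_ix_i^ky_i^k\ge(1-\theta_0)\theta_\infty^p\|x^k\|^2-O(\|x^k\|).$$

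Hence $x^k$ and $y^k$ are bounded.

Since $\theta_{k+1}/\theta_k\to1$, the predictor is accepted only finitely often, and $\gamma_k\to0$. For large $k$ the value $\gamma_k/\alpha_2$ is therefore rejected by the reduction step. Uniform continuity of $\mathcal H$ on compact sets yields $\liminf\|\mathcal H(z^{k+1},\theta_k)\|_\infty\ge\beta\theta_\infty$. Thus the corrector step is eventually nonzero. The right side of (2) is at most $(1-\sigma\lambda_k)\beta\theta_k$, so $\lambda_k\to0$.

Suppose that $\min_iw_i^k$ is bounded away from zero along a subsequence. This subsequence lies in a compact subset of $R^{2n}_{++}$. On it, $\Delta^k$ is bounded, the first trial step is bounded away from zero, and

$$\|\mathcal H(z^k+\lambda\Delta^k,\theta_k)\|_\infty\le(1-\lambda)\|\mathcal H(z^k,\theta_k)\|_\infty+o(\lambda)$$

uniformly in $k$. By (2), $\|\mathcal H(z^k,\theta_k)\|_\infty$ is bounded away from zero for large $k$. So every step below some fixed positive length passes the test (2). This contradicts $\lambda_k\to0$. $\square$

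For $m\ge1$ put

$$\mu=\theta_\infty\min_{i\in J}a_i,\qquad A=\max_{i\in J}a_i\Big/\min_{i\in J}a_i .$$

When discussing a single step we drop the index $k$, mark the next iterate by a prime, and write $\pi_i=\Delta x_i\Delta y_i$. The letter $C$ denotes constants that may depend on the run, but not on $k$ or on the small numbers $\delta$ and $\varepsilon$ chosen below.

**Lemma 3.2.** *Suppose that $\theta_\infty>0$ and $m\ge1$. There is an index $k_0$ such that, for all $k\ge k_0$ and $i\in J$,*

$$w_i'-w_i\ge\lambda(\mu-w_i)+\lambda^2\pi_i,\qquad \lambda^2[\pi_i]_+\le w_i', \tag{5}$$

$$\pi_i\le\max\{A^2\mu^2/w_i,\ C\}, \tag{6}$$

$$w_i'\ge\theta_\infty(w_i+\lambda\mu). \tag{7}$$

*Moreover, for some $d_i\in[1,1+\kappa]$ depending on $k$,*

$$\sum_{i\in J}d_i\pi_i\ge C^{-1}\|\Delta\|^2-C. \tag{8}$$

*Proof.* Choose $k_0$ so that all iterations $k\ge k_0$ take a nonzero corrector step, with $\theta\le2\theta_\infty$ and $\lambda\le1-\theta_\infty$. By (3),

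$$w_i'=(1-\lambda)w_i+\lambda\theta a_i+\lambda^2\pi_i,$$

which gives (5). For every index $i$ we also have

$$4w_i\pi_i\le(y_i\Delta x_i+x_i\Delta y_i)^2=(\theta a_i-w_i)^2\le\max\{\theta a_i,w_i\}^2 .$$

This proves (6). Together with (4), it shows that $\pi_i\le C$ for $i\notin J$.

The ratios $u=x_i'/x_i$ and $v=y_i'/y_i$ are at least $\theta_\infty$, by the step rule. Hence $uv\ge\theta_\infty(u+v-\theta_\infty)$. Since $u+v=2-\lambda+\lambda\theta a_i/w_i$, we obtain (7).

Finally, apply (1) to $x+tu$ and $x$, where now $u\in R^n$. Divide by $t^2$ and let $t\to0$ along a sequence on which the $d_i$ converge. For suitable $d_i\in[1,1+\kappa]$ this gives

$$\sum_id_iu_i(Gu)_i\ge(1-\theta_0)\theta_\infty^p\|u\|^2. \tag{9}$$

Take $u=\Delta x$. Since $\Delta y=G\Delta x-r$ with $G$ and $r$ bounded, we get $\sum_{i=1}^nd_i\pi_i\ge C^{-1}\|\Delta\|^2-C$. The terms with $i\notin J$ are bounded above, so (8) follows. $\square$

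Inequality (7) says that a product can be small after a step only if it was small before and the step was short. We now show that such steps cannot drive one or two products to zero.

**Theorem 3.1.** *Let $f$ be a continuously differentiable $P_*$-mapping. If $\beta<a_{(3)}$, then $\theta_k\to0$ from every admissible starting point.*

*Proof.* Here $m\le2$. Suppose that $\theta_\infty>0$. By (4) and Lemma 3.1, we reach a contradiction once we bound $w_i^k$ away from zero for $i\in J$. For $m=0$ there is nothing to prove.

Let $J=\{1\}$. Then (8) gives $\pi_1\ge-C$. If $w_1'<\delta\le w_1$, then (7) gives $w_1,\lambda\le C\delta$. For small $\delta$, (5) then gives $w_1'>w_1$, which is absurd. Hence $w_1^k\ge\delta$ for all $k\ge k_0$ if $\delta$ is small enough.

Now let $J=\{1,2\}$ and $W=w_1+w_2$. We proceed in three steps.

*Step 1: there is $\varepsilon>0$ such that, for all small $\delta$, the inequalities $W\ge\delta$ and $\min\{w_1,w_2\}\ge\varepsilon\delta$ imply $\min\{w_1',w_2'\}\ge\varepsilon\delta$.*

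Take $\varepsilon\le\theta_\infty/2$ and suppose, say, that $w_1'<\varepsilon\delta$. By (7), $w_1+\lambda\mu<\varepsilon\delta/\theta_\infty\le\delta/2$. Thus $w_2\ge\delta/2$. Now (6) gives $\pi_2\le C/\delta$, and (8) gives $\pi_1\ge-C/\delta$. By (5),

$$w_1'-w_1\ge\lambda(\mu-\delta/2-C\varepsilon)>0$$

for a small fixed $\varepsilon$ and all small $\delta$. This is a contradiction.

*Step 2: locally, the multipliers in (8) can be held fixed.*

Let $R$ be the complement of $J$, and let $\Omega$ be the compact closure of $\{(z^k,\theta_k)\}$. By (4), $x_R$ and $y_R$ are positive on $\Omega$. Eliminating $\Delta x_R$ and $\Delta y_R$ from (3) gives

$$\Delta y_J=N\Delta x_J+O(1),\qquad N=G_{JJ}-G_{JR}(G_{RR}+X_R^{-1}Y_R)^{-1}G_{RJ},$$

where $N=G$ if $R$ is empty. By (9), $G$ is a P-matrix throughout $\Omega$, and it remains one when a nonnegative diagonal matrix is added. So $N$ is a $2\times2$ P-matrix that depends continuously on the point of $\Omega$.

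Such a matrix has a positive definite row scaling (cf. [3]). Indeed, $\mathrm{diag}(1,t)N$ is positive definite if $t>0$ and $4tN_{11}N_{22}>(N_{12}+tN_{21})^2$. One can take $t=|N_{12}/N_{21}|$ if $N_{12}N_{21}\ne0$, and $t$ sufficiently large or small otherwise.

By compactness, there are $r_0>0$ and $K\ge1$ with the following property. Each point of $\Omega$ has multipliers $D_1,D_2\in[1,K]$ for which $u^T\mathrm{diag}(D_1,D_2)Nu\ge C^{-1}\|u\|^2$ at all points of $\Omega$ within distance $r_0$ of it. At the iterates within that distance,

$$D_1\pi_1+D_2\pi_2\ge-C. \tag{10}$$

Increase $k_0$ so that $\theta_{k_0}-\theta_\infty<r_0/2$.

*Step 3: $W^k\ge\delta$ for all $k\ge k_0$ if $\delta$ is small.*

Put $h=K\delta/\theta_\infty$. Take $\delta$ so small that $W\ge h$ and $\min\{w_1,w_2\}\ge\varepsilon\delta$ at index $k_0$. Suppose that $l$ is the first index after $k_0$ with $W^l<\delta$. By Step 1, (6) and (8),

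$$\|\Delta^k\|\le C(\varepsilon\delta)^{-1/2}\quad\text{for } k_0\le k<l. \tag{11}$$

Let $j-1$ be the last index before $l$ at which $W\ge h$. By (7), $W^j\ge K\delta$, so $j<l$. For $j\le k\le l$ we have $W^k<h$. Hence (7) also gives $\lambda_k\le C\delta$ for $j\le k<l$.

Use the multipliers of the point $(z^j,\theta_j)$, and put $V=D_1w_1+D_2w_2$. Suppose that the iterates $j,\dots,k$, where $k<l$, lie within distance $r_0$ of this point. For small $\delta$, (5) and (10) give

$$V^{i+1}-V^i\ge\lambda_i(\mu-C\delta)\ge\lambda_i\mu/2\qquad(j\le i\le k). \tag{12}$$

Summing, we get $\sum_{i=j}^k\lambda_i\le2V^{k+1}/\mu\le C\delta$. By (11), $\|z^{k+1}-z^j\|\le C\sqrt{\delta/\varepsilon}$, which is less than $r_0/2$ for small $\delta$. So iterate $k+1$ also lies within distance $r_0$.

By induction, (12) holds for all $j\le i<l$. Therefore

$$K\delta\le W^j\le V^j\le V^l\le KW^l<K\delta,$$

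a contradiction. Steps 1 and 3 together bound $w_1^k$ and $w_2^k$ away from zero. $\square$

For $m\ge3$, Step 2 is unavailable. A stall is then possible, but only at a level controlled by $\kappa$.

**Theorem 3.2.** *Let $f$ be a continuously differentiable $P_*(\kappa)$-mapping, let $m\ge3$, and put $L=16mA^2$. From every admissible starting point,*

$$\theta_\infty\le L\,(L\kappa^2)^{1/(m-1)}. \tag{13}$$

*Proof.* Suppose that (13) fails. Then $\theta_\infty>0$. With $\varepsilon=\theta_\infty/L$ we have $L\kappa^2<\varepsilon^{m-1}$, and in particular $\kappa<1$.

Put $\delta_j=\delta\varepsilon^{m-j}$ and $w(I)=\sum_{i\in I}w_i$. We claim that, for small $\delta$ and all $k\ge k_0$,

$$w(I)\ge\delta_{|I|}\quad\text{for every nonempty } I\subseteq J. \tag{14}$$

The case $|I|=1$ contradicts (4) and Lemma 3.1, so the claim proves the theorem.

For small $\delta$, (14) holds at $k_0$. Suppose that it holds at some iterate, but that $w'(I)<\delta_j$ for a set $I$ of size $j$. By (7),

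$$w(I)+\lambda\mu<\delta_j/\theta_\infty. \tag{15}$$

By (8) and $\kappa<1$,

$$\sum_{i\in I}\pi_i\ge-C-\kappa\sum_{i\in I}[\pi_i]_+-2\sum_{i\in J\setminus I}[\pi_i]_+. \tag{16}$$

We estimate the two sums on the right.

For $i\in J\setminus I$, apply (14) to $I\cup\{i\}$ and use (15). This gives

$$w_i\ge\delta_{j+1}-\delta_j/\theta_\infty\ge L\delta_j/(2\theta_\infty).$$

For small $\delta$, (6) and (15) yield

$$2\lambda^2\sum_{i\in J\setminus I}[\pi_i]_+\le2\lambda\cdot\frac{\delta_j}{\theta_\infty\mu}\cdot\frac{2m\theta_\infty A^2\mu^2}{L\delta_j}=\frac{\lambda\mu}{4}.$$

The quantity $\lambda^2\sum_{i\in I}[\pi_i]_+$ has two upper bounds. By (5) it is at most $w'(I)<\delta_j$. By (6) and (14) it is at most $\lambda^2mA^2\mu^2/\delta_1$ for small $\delta$. Taking the geometric mean of these bounds,

$$\kappa\lambda^2\sum_{i\in I}[\pi_i]_+\le\kappa\lambda\mu\sqrt{mA^2\delta_j/\delta_1}\le\frac{\lambda\mu}{4}\sqrt{L\kappa^2\varepsilon^{1-m}}\le\frac{\lambda\mu}{4}.$$

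Now (5), (15) and (16) give

$$w'(I)-w(I)\ge\lambda\big(\mu/2-w(I)-C\lambda\big)\ge\lambda(\mu/2-C\delta)>0 .$$

This contradicts $w'(I)<\delta_j\le w(I)$. $\square$

**Corollary 3.1.** *Let $f$ be a continuously differentiable $P_*$-mapping, and suppose that $\beta<a_{(3)}$ or that $f$ is monotone. Then every accumulation point of $\{z^k\}$ solves the NCP. Accumulation points exist under the assumptions of Theorem 2.1(ii).*

*Proof.* Theorems 3.1 and 3.2 give $\theta_k\to0$. Pass to the limit in $\|\mathcal H(z^k,\theta_k)\|_\infty\le\beta\theta_k$. $\square$

## 4. Stalling above the threshold

Our examples are perturbations of

$$B_0=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}.$$

Its principal minors are $1$ and $9$, and $u^TB_0u=(e^Tu)^2$. Thus $B_0$ is both a P-matrix and positive semidefinite.

Let $\chi=\min_{\|u\|=1}\max_iu_i(B_0u)_i>0$, and suppose that $\|B-B_0\|=\delta\le\chi/2$. Every unit vector $u$ then satisfies $\max_iu_i(Bu)_i\ge\chi/2$ and $u^TBu\ge-\delta$. Giving the largest term the multiplier $1+2\delta/\chi$ in (1), we see that

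$$B\text{ is a P-matrix, and }x\mapsto Bx\text{ is }P_*(2\delta/\chi). \tag{17}$$

We first find an orbit of the equations obtained from (3) by dropping $Xy$ and $r$. Each pair $(x_i,y_i)$ passes through three phases, which up to scale are close to $(0,0)$, $(1,1)$ and $(0,2)$.

**Lemma 4.1.** *Let $a\in R^3_{++}$. There are $\theta^*,C_1>0$, depending only on $a$, with the following property. For $0<\theta\le\theta^*$ and $c\in[1-\theta,1)$, there exist a matrix $B$ with $\|B-B_0\|\le C_1\theta$, a number $\ell>0$, and a 3-periodic sequence $\xi^k\in R^3$ such that the points $z^k=(x^k,y^k)=c^k(\xi^k,B\xi^k)$ are positive and satisfy:*

*(i) $Y^k(x^{k+1}-x^k)+X^k(y^{k+1}-y^k)=c^{2k}\ell a$;*

*(ii) exactly one of the six ratios $z_j^{k+1}/z_j^k$ equals $\theta$, and the other five are larger.*

*Proof.* Consider a scalar pair equal to $c^k(u,v)$, $c^k(1,1)$ and $c^k(g,h)$ in phases $0$, $1$ and $2$, respectively. It satisfies the scalar form of (i), with right side $c^{2k}s$, exactly when

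$$c(u+v)-2uv=s,\qquad c(g+h)-2=s,\qquad c(uh+vg)-2gh=s. \tag{18}$$

For $(c,g,s)=(1,0,0)$ these equations have the solution $(u,v,h)=(0,0,2)$. Their linearization at this point is

$$du+dv=ds,\qquad dg+dh+2\,dc=ds,\qquad 2\,du-4\,dg=ds,$$

which determines $(du,dv,dh)$. By the implicit function theorem, if $1-c$, $g$ and $s$ are $O(\theta)$ and $\theta$ is small, then (18) has a solution with

$$u=s/2+2g+O(\theta^2),\qquad v=s/2-2g+O(\theta^2),\qquad h=2+O(\theta).$$

Put $g=\theta/c$ and $\ell=12\theta/\min_ia_i$, and use $s=\ell a_i\ge12\theta$ for coordinate $i$. Then $u\ge8\theta-O(\theta^2)$ and $v\ge4\theta-O(\theta^2)$, so all entries are positive. The ratios in the three transitions are

$$(c/u,\ c/v),\qquad(cg,\ ch),\qquad(cu/g,\ cv/h).$$

Here $cg=\theta$ and $cv/h\ge2\theta-O(\theta^2)>\theta$. The other four ratios exceed $1$ for small $\theta$.

At time $k$, place coordinate $i$ in phase $k-i$ modulo 3. Exactly one coordinate makes each transition at each step, so (i) and (ii) hold. With subscripts taken modulo 3,

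$$\xi^k:=c^{-k}x^k=e_{k-1}+O(\theta),\qquad c^{-k}y^k=e_{k-1}+2e_{k-2}+O(\theta).$$

Thus $\xi^0,\xi^1,\xi^2$ form a basis. Define $B$ by $B\xi^k=c^{-k}y^k$. Since $B_0e_i=e_i+2e_{i-1}$, we have $B=B_0+O(\theta)$. $\square$

The dropped terms will be restored by the next lemma, a standard application of Perron's method [11].

**Lemma 4.2.** *Let $\bar U^k$ be a 3-periodic sequence of vectors. Let $\Phi(U,v)$ be continuously differentiable near each $(\bar U^k,0)$, with $\Phi(\bar U^k,0)=\bar U^{k+1}$. If $v^k=O(c^k)$ with $0<c<1$, then there is a sequence $U^k$, defined for all large $k$, such that $U^{k+1}=\Phi(U^k,v^k)$ and $U^k-\bar U^k\to0$.*

*Proof.* By composing three consecutive steps, collecting their parameters, and translating, we may assume that $\bar U^k=0$. Let $Q=\nabla_U\Phi(0,0)$ and $R_k(U)=\Phi(U,v^k)-QU$. Choose $\varrho\in(c,1)$ different from the moduli of the eigenvalues of $Q$. Let $P_-$ and $P_+$ be the spectral projections for the eigenvalues of modulus below and above $\varrho$.

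On sequences with norm $\sup_{k\ge k_1}\varrho^{-k}\|U^k\|$, define

$$(\mathcal TU)^k=\sum_{j=k_1}^{k-1}Q^{k-1-j}P_-R_j(U^j)-\sum_{j\ge k}Q^{k-1-j}P_+R_j(U^j),$$

where negative powers of $Q$ act on the range of $P_+$. The right side is a bounded linear function of the sequence $(R_j(U^j))$, with a bound independent of $k_1$. Moreover $R_k(0)=o(\varrho^k)$, and the Lipschitz constant of $R_k$ on the ball of radius $\varrho^k$ tends to zero. For large $k_1$, $\mathcal T$ is therefore a contraction of the unit ball. Its fixed point satisfies $U^{k+1}=QU^k+R_k(U^k)$. $\square$

The reduction step is discontinuous, so Lemma 4.2 does not apply to it. We shall instead prescribe the numbers $\gamma_k$ in advance, with a margin that survives small errors. The nested-interval argument below is in the spirit of Schmidt's games [12].

**Lemma 4.3.** *Let $\alpha\in(0,1)$, and let $\rho=\alpha^{1/\nu}>1-\alpha$ for a positive integer $\nu$. There exist $\delta_0>0$ and integer powers $\gamma_k=O(\rho^k)$ of $\alpha$ such that the numbers*

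$$T_k=\sum_{j\ge k}\gamma_j-\sum_{j>k}\rho^j$$

*satisfy $\gamma_k+\delta_0\rho^k\le T_k\le\gamma_k/\alpha-\delta_0\rho^k$ for all $k\ge0$.*

*Proof.* Let $\Gamma$ be the set of integer powers of $\alpha$, and let $\lfloor t\rfloor_\Gamma$ be its largest element not exceeding $t>0$. Define

$$F_k(u)=1+\rho^{-1}\big(u-\rho^{-k}\lfloor\rho^ku\rfloor_\Gamma\big).$$

Since $0\le t-\lfloor t\rfloor_\Gamma<(1-\alpha)t$, each $F_k$ maps $[1,K]$ into itself, where $K=\rho/(\rho-1+\alpha)$. It is piecewise affine with slope $1/\rho$, and its break points form the set $\Gamma_k=\rho^{-k}\Gamma$. Both $F_k$ and $\Gamma_k$ have period $\nu$ in $k$.

Choose a multiple $N$ of $\nu$ with $\rho^{-N}\ge6$. Let $S$ be the set of $u_0\in[1,K]$ whose orbit $u_{k+1}=F_k(u_k)$ has $u_k\in\Gamma_k$ for some $k<N$. The set $S$ is finite, because each $F_k$ is finite-to-one on $[1,K]$. Choose $d\in(0,K-1)$ smaller than the distance between any two points of $S$.

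Every closed interval of length $d$ in $[1,K]$ contains an open interval of length $d/2$ that misses $S$. On this open interval the first $N$ iterates are affine. The orbits starting in its closed middle third stay at distance at least $d/6$ from $\Gamma_k$ for $k<N$. At time $N$ they cover a closed interval of length at least $d$.

By periodicity we can repeat this selection indefinitely. The resulting nested compact intervals of initial values contain a point whose orbit satisfies $\mathrm{dist}(u_k,\Gamma_k)\ge d/6$ for all $k$.

Put $T_k=\rho^ku_k$, $\gamma_k=\lfloor T_k\rfloor_\Gamma$ and $\delta_0=d/6$. The required inequalities hold. Summing $T_k-T_{k+1}=\gamma_k-\rho^{k+1}$ gives the stated formula for $T_k$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $n\ge3$ and $a\in R^n_{++}$. There is $C_0>1$, depending only on $a$, with the following property. Let $\beta>a_{(3)}$, let the parameters $b,p,\alpha_1,\alpha_2,\sigma,\eta$ be arbitrary, and let*

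$$0<\kappa\le1,\qquad0<\tilde\theta\le\kappa/C_0 .$$

*Then there are a $P_*(\kappa)$-mapping $f(x)=Mx+q$, with $M$ a P-matrix, and an admissible starting point for which the iterates of Algorithm 2.1 converge and*

$$\lim_{k\to\infty}\theta_k=\tilde\theta,\qquad\|\mathcal H(z^k,0)\|_\infty\ge\beta\tilde\theta\ \text{ for all }k .$$

*If $b\ge0$, then $f(\lim x^k)$ has a negative component.*

*Proof.* We treat $n=3$ first. Then $a_i<\beta$ for all $i$.

*Step 1: the data.* Choose $\nu$ so large that $\rho=\alpha_2^{1/\nu}$ and $c=\sqrt\rho$ satisfy $\rho>1-\alpha_2$ and $c\ge1-\tilde\theta$. If $C_0$ is large, Lemma 4.1 applies with $\theta=\tilde\theta$ and provides $B$, $\ell$ and $\xi^k$. Let $s=1$ if $b_1\ge0$, and $s=-1$ otherwise. Define

$$M=\frac{B}{\tilde\theta(1-\tilde\theta)}-\tilde\theta^pE,\qquad q=-\frac{\tilde\theta}{1-\tilde\theta}\,(b+s\beta e_1),\qquad\omega=-sq_1>\beta\tilde\theta .$$

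We have $\|\tilde\theta(1-\tilde\theta)M-B_0\|\le(C_1+1)\tilde\theta$. By (17), $M$ is a P-matrix and $f$ is $P_*(\kappa)$, provided that $C_0$ is large in terms of $a$.

Write $G(\theta)=(1-\theta)(M+\theta^pE)$. Then $G(\tilde\theta)=B/\tilde\theta$ and $r(0,\tilde\theta)=s\beta\tilde\theta e_1$. Since $a_i<\beta$ for all $i$,

$$\|\mathcal H(z,\theta)\|_\infty=s\,r_1(z,\theta)\quad\text{for }(z,\theta)\text{ near }(0,\tilde\theta). \tag{19}$$

The slack in this component is

$$\varphi(z,\theta):=\beta\theta-s\,r_1(z,\theta)=\omega(\theta/\tilde\theta-1)-s\,(y-G(\theta)x)_1. \tag{20}$$

To check the last identity, note that $\varphi(0,\cdot)$ is affine, equals $-\omega$ at $0$, and vanishes at $\tilde\theta$. The inequality $\varphi(z,\theta)<0$ always excludes $z$ from $\mathcal N_\beta(\theta)$. For $z\ge0$ and $(z,\theta)$ near $(0,\tilde\theta)$, the inequality $\varphi(z,\theta)\ge0$ implies $z\in\mathcal N_\beta(\theta)$.

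Take $\gamma_k$ and $T_k$ from Lemma 4.3 with $\alpha=\alpha_2$. For large $k$ define

$$\theta_k=\tilde\theta\prod_{j\ge k}(1-\gamma_j)^{-1}=\tilde\theta\Big(1+\sum_{j\ge k}\gamma_j+O(\rho^{2k})\Big). \tag{21}$$

Then $\theta_{k+1}=(1-\gamma_k)\theta_k$.

*Step 2: an exact sequence of damped Newton steps.* Substitute $z=\delta Z$ and $\Delta=D/\delta$ in (3). This gives

$$Z_y\circ D_x+Z_x\circ D_y=\theta a-\delta^2Z_x\circ Z_y,\qquad D_y-G(\theta)D_x=-\delta\,r(\delta Z,\theta). \tag{22}$$

For $Z>0$ and $\theta\in(0,1)$ the system is nonsingular by Theorem 2.1(i). Its solution $D$ is smooth in $(Z,\delta,\theta)$, also at $\delta=0$. Put

$$\Phi(Z,\delta,\theta)=c^{-1}\big(Z+(1-\theta)\,t(Z,D)\,D\big).$$

For $\delta>0$ we have $t(z,\Delta)=\delta^2t(Z,D)$. Thus $c\delta\,\Phi(Z,\delta,\theta)=z+(1-\theta)t(z,\Delta)\Delta$.

Let $\bar Z^k=\vartheta(\xi^k,B\xi^k/\tilde\theta)$ with $\vartheta>0$, and let $\bar D^k$ solve (22) at $(\bar Z^k,0,\tilde\theta)$. By Lemma 4.1(i),

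$$c\bar Z^{k+1}-\bar Z^k=\bar\lambda\bar D^k,\qquad\bar\lambda=\vartheta^2\ell/\tilde\theta^2 .$$

Choose $\vartheta$ so that $\beta\tilde\theta\bar\lambda=\omega$. By Lemma 4.1(ii), $\bar\lambda=(1-\tilde\theta)t(\bar Z^k,\bar D^k)$, and a single variable determines the distance to the boundary. Hence $\Phi$ is smooth near $(\bar Z^k,0,\tilde\theta)$ and maps this point to $\bar Z^{k+1}$.

Apply Lemma 4.2 with the parameters $v^k=(c^k,\theta_k-\tilde\theta)$. For all large $k$ we obtain positive points $z^k=c^k(\bar Z^k+o(1))$ such that

$$z^{k+1}=z^k+\lambda_k\Delta^k,\qquad\lambda_k=(1-\theta_k)\,t(z^k,\Delta^k)=\rho^k(\bar\lambda+o(1)), \tag{23}$$

where $\Delta^k$ is the corrector direction at $(z^k,\theta_k)$. It remains to check that, for large $k$, the algorithm makes exactly these choices.

*Step 3: the predictor is rejected.* The first block of the predictor system gives $\hat x_i/x_i^k+\hat y_i/y_i^k=2-\hat\lambda$, where $\hat\lambda>0$ is the predictor step length. Both ratios are positive, so $0<\hat z<2z^k\to0$. If $\hat\theta\le\eta\theta_k$, then (20) gives

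$$\varphi(\hat z,\hat\theta)\le\omega(\eta-1)+o(1)<0 .$$

So the two acceptance conditions cannot both hold.

*Step 4: the first trial step of the corrector is accepted.* Since $\lambda_k<1$, this trial step is $\lambda_k$. The function $r(\cdot,\theta_k)$ is affine, so $r(z^{k+1},\theta_k)=(1-\lambda_k)r(z^k,\theta_k)$. By (19), the test (2) holds strictly.

*Step 5: the reduction step selects $\gamma_k$.* Put $\zeta^k=y^k-G(\tilde\theta)x^k$, which tends to zero. By (3), (21) and (23),

$$\zeta^k-\zeta^{k+1}=\lambda_kr(z^k,\theta_k)-(G(\theta_k)-G(\tilde\theta))(x^{k+1}-x^k)=s\omega\rho^ke_1+o(\rho^k).$$

Summing gives $s\zeta_1^{k+1}=\omega\sum_{j>k}\rho^j+o(\rho^k)$. For $\gamma=\gamma_k$ and for $\gamma=\gamma_k/\alpha_2$, both of which are $O(\rho^k)$, (20) and (21) now give

$$\varphi(z^{k+1},(1-\gamma)\theta_k)=\omega(T_k-\gamma)+o(\rho^k).$$

By Lemma 4.3, this is positive for $\gamma=\gamma_k$ and negative for $\gamma=\gamma_k/\alpha_2$ when $k$ is large.

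For $z$ near $0$, (20) shows that $\varphi(z,\cdot)$ is negative on $[0,\tilde\theta/2]$ and increasing on $[\tilde\theta/2,1]$. So all larger values of $\gamma$ are rejected as well. Since $\gamma_k$ is a positive power of $\alpha_2$ for large $k$, the algorithm selects it, and $(z^{k+1},\theta_{k+1})$ is admissible.

Start the algorithm at $(z^k,\theta_k)$ for a sufficiently large $k$. It then generates the rest of our sequence. We have $z^k\to0$, $\theta_k\to\tilde\theta$ and $|y_1^k-f_1(x^k)|\to\omega>\beta\tilde\theta$. If $b\ge0$, then $f_1(0)=-\omega<0$. This proves the theorem for $n=3$.

*Step 6: larger $n$.* Use the construction on three coordinates with the smallest weights, and put $f_i(x)=x_i$ for the others. This preserves the P-matrix and $P_*(\kappa)$ properties.

For each added coordinate, the two equations of $\mathcal H(\cdot,\tilde\theta)=0$ have a positive solution. It is given by the positive root of

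$$x_i\big((1-\tilde\theta)(1+\tilde\theta^p)x_i+\tilde\theta b_i\big)=\tilde\theta a_i .$$

Start the added coordinates there. On a small fixed neighborhood of this point, and for $\theta$ near $\tilde\theta$, their components of $\mathcal H$ are below $\beta\tilde\theta/2$ in absolute value and their corrector directions are bounded.

The tail sums of $\sum\lambda_k$ tend to zero. If we start late enough, the added coordinates therefore stay in this neighborhood and converge. They affect neither $t(z^k,\Delta^k)$ nor (19), so Steps 3–5 are unchanged. $\square$

Theorems 3.2 and 4.1 match when three weights lie below $\beta$.

**Corollary 4.1.** *Suppose that three components of $a$ are smaller than $\beta$ and all others are larger. For $0\le\kappa\le1$, the supremum of $\theta_\infty$ over all continuously differentiable $P_*(\kappa)$-mappings and all admissible starting points lies between $\kappa/C_0$ and $(48A^2)^{3/2}\kappa$.*

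**Remark 4.1.** Every decision in Steps 3–5 rests on strict inequalities. Hence, for each $N$, all starting pairs sufficiently close to ours make the same decisions for $N$ iterations. On this one LCP, no iteration bound for reaching a residual below $\beta\tilde\theta/2$ holds on any neighborhood of our starting pair, even after a set of measure zero is removed.

**Remark 4.2.** Regularity of the solution does not prevent the stall. Let $n=3$, $a=b=e$ and $\beta>3/2$. Up to positive scalar factors, $(M,q)$ tends to $(B_0,-e-\beta e_1)$ as $\tilde\theta\to0$. This LCP has the strictly complementary solution $x=(\beta-1,1,0)$, $y=(0,0,2\beta-3)$. For small $\tilde\theta$, the unique solution of our example is therefore strictly complementary as well.

The mechanism needs neither regularization nor infeasible iterates. Consider the feasible primal-dual method for an LCP. It has a centering parameter $\bar\sigma\in(0,1)$ and a fraction $\tau\in(0,1)$, and it iterates

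$$Y\Delta x+X\Delta y=\bar\sigma\,\frac{x^Ty}{n}\,e-Xy,\qquad\Delta y=M\Delta x,\qquad z'=z+\min\{1,\tau\,t(z,\Delta)\}\Delta. \tag{24}$$

**Proposition 4.1.** *Let $\tau<1$ be sufficiently close to $1$. There is a four-variable LCP with a P-matrix, whose mapping is $P_*(\kappa)$ with $\kappa=O(1-\tau)$, that has the following property. For each $\bar\sigma\in(0,1)$, some strictly feasible starting point makes the gaps $(x^k)^Ty^k$ generated by (24) decrease strictly to $1$.*

*Proof.* Apply Lemma 4.1 with $a=e$, $\theta=1-\tau$ and $c=\tau$. Let $M=\mathrm{diag}(B,1)$ and $q=0$. The claims about $M$ follow from (17).

Write $x=(\delta\xi,x_4)$ and $y=Mx$, and rescale the direction of the first three coordinates as in (22). Near $(\xi,x_4,\delta)=(\xi^k,1,0)$, the step length is $\delta^2$ times a smooth positive function, and $\Delta x_4$ is smooth. Write the next point as $(c\delta\xi',x_4')$. Then $(\xi',x_4')$ is a smooth function of $(\xi,x_4,\delta)$, and by Lemma 4.1 it equals $(\xi^{k+1},1)$ at $(\xi^k,1,0)$.

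Lemma 4.2, with $v^k=c^k$, gives a strictly feasible orbit of (24) whose first three coordinates are $c^k(\xi^k+o(1))$ and for which $x_4^k\to1$. Since $a=e$, the positive number $(\xi^k)^TB\xi^k$ does not depend on $k$. So the contribution of the first three coordinates to the gap eventually decreases strictly to zero. Also $\Delta x_4^k\to(\bar\sigma/4-1)/2<0$, so $x_4^ky_4^k=(x_4^k)^2$ eventually decreases to $1$. Start at a sufficiently late index. $\square$

## 5. Final remarks

On continuously differentiable $P_*(\kappa)$ problems with any fixed $\kappa>0$, the parameter of the Zhao–Li algorithm is guaranteed to tend to zero when $\beta<a_{(3)}$, and it can have a positive limit when $\beta>a_{(3)}$. In particular, Condition 3.1 cannot be deleted from Theorems 3.2(ii) and 3.4 of [15], even for linear problems in three variables.

We have not decided the single value $\beta=a_{(3)}$ for $\kappa>0$, and we do not know whether the exponent in (13) is sharp for $m>3$. Our starting points are specially chosen, and we do not claim that an infinite stall occurs on an open set. Finally, the examples use fractions to the boundary that are close to one. It remains open whether a sufficiently small constant fraction, independent of $n$ and $\kappa$, would prevent stalling for every $\beta$.
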